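# AVERAGED AND EXTRAPOLATED QUANTILE TRACKERS ATTAIN THE MONTE CARLO RATE FOR EVERY BOUNDED DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantile-boosted stochastic approximation evaluates a performance measure by integrating Robbins–Monro quantile trackers over their levels. We determine the accuracy of this integral for bounded outputs, without assuming a density. With gain $\varepsilon$, time-averaged trackers can be off by order $\sqrt\varepsilon$ at typical levels. We prove that these errors cancel across levels. For weights of bounded variation and a mesh of at most $\varepsilon$, the long-run bias of the integral equals, up to $O(\varepsilon)$, an explicit term of order at most $\varepsilon\log(1/\varepsilon)$. Extrapolation in the gain removes this term. A single run with about $\sqrt k$ trackers then estimates the mean and all distortion risk measures with such weights from $k$ independent observations with root mean square error $O(k^{-1/2})$, uniformly over all distributions on $[0,1]$. With the best constant gain, the worst-case error for the mean has exact order $k^{-1/3}$ without averaging and $(\log k/k)^{1/2}$ with averaging alone.

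## 1 INTRODUCTION

Quantile estimation has been an application of stochastic approximation (SA) since Robbins and Monro (1951); see also Tierney (1983). Given observations $Y_k$ with cumulative distribution function (CDF) $F$ and quantile function $Q$, the tracker of level $\alpha$ and gain $\varepsilon$ is

$$q^\alpha_{k+1}=q^\alpha_k+\varepsilon\big(\alpha-\mathbf 1\{Y_k\le q^\alpha_k\}\big).\tag{1}$$

Jiang, Heidergott, and Peng (2025) run a growing number $M(k)$ of trackers, with decreasing gains, on one data stream. They integrate over the levels to estimate the mean, and propose to treat distortion risk measures

$$\rho_w(F)=\int_0^1w(\alpha)Q(\alpha)\,d\alpha$$

in the same way. Their convergence argument for optimization needs the integration error to be of order $1/M(k)$, but it does not quantify the error of the trackers. The basic question about the method is therefore unanswered: how much is lost by replacing Monte Carlo integration with the integration of trackers?

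Known rates rely on regularity. The averaging theory of Polyak and Juditsky (1992), applied to (1), requires a positive density and some further smoothness at the quantile. Jiang, Heidergott, Hu, and Peng (2025) obtain rates for distortion risk measures with a fixed grid and a density bounded below. Cao, Hu, and Hu (2026) obtain rates for piecewise polynomial distortions. Means are also estimated through quantiles in reinforcement learning (Rowland et al. 2023). There, Cheng and Zhang (2026) prove root-$n$ bounds, uniform in the number of levels, for a fixed-point estimator under uniformly positive reward densities. Simulation outputs often violate such conditions, since waiting times have atoms and costs have gaps in their support.

Irregularity does harm the individual trackers. The bias of constant-gain SA is of order $\varepsilon$ in smooth problems (Dieuleveut, Durmus, and Bach 2020), but it can be of order $\sqrt\varepsilon$ in nonsmooth ones (Zhang et al. 2024). Wei et al. (2026) study the bias of averaging for quantile regression.

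In this paper, we show that the integral is far more accurate than the trackers that form it. For every distribution on $[0,1]$, the long-run error of a tracker is, up to $O(\varepsilon)$, equal to $\alpha(1-\alpha)$ times the *derivative in $\alpha$* of a function of size $O(\varepsilon\log(1/\varepsilon))$. Integration by parts then cancels the errors of order $\sqrt\varepsilon$. Table 1 lists the resulting rates.

Table 1: Worst-case root mean square error for the mean, over distributions on $[0,1]$ and initial values. There are order $n$ independent observations, the gain $\varepsilon$ is small and constant, and $n,M\ge1/\varepsilon$. The last row also uses the gain $2\varepsilon$.

| Integrated quantity | Error | With the best gain |
|---|---|---|
| Current trackers | $\Theta(\sqrt\varepsilon+1/(n\varepsilon))$ | $\Theta(n^{-1/3})$ |
| Time averages | $\Theta(\varepsilon\log(1/\varepsilon)+1/(n\varepsilon))$ | $\Theta(\sqrt{\log n/n})$ |
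| Extrapolated time averages | $O(\varepsilon+1/(n\varepsilon))$ | $\Theta(n^{-1/2})$ |

The last rate is reached within one run, simultaneously for all weights $w$ of bounded variation. It gives the desired error $O(1/M(k))$ with $M(k)$ of order $\sqrt k$, and no estimator can do better. A stored sample or a histogram also attains this rate. What is new, to our knowledge, is that the trackers attain it with no condition on $F$ other than bounded support.

The proof compares (1) with a diffusion through a Poisson equation, as Gurvich (2014) and Braverman, Dai, and Feng (2016) do for queues. Small-gain limit laws for SA go back to Pflug (1986). Here the drift is an arbitrary monotone function, and the main difficulty is to make the comparison uniform in the distribution and the level. The comparison density is a population version of the quasi-posterior of Chernozhukov and Hong (2003). Differentiating its normalizing constant is the device of thermodynamic integration (Gelman and Meng 1998). Extrapolation in the gain follows Dieuleveut, Durmus, and Bach (2020), although no power expansion of the bias is available in our setting.

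Section 2 proves the bias formula, Section 3 gives the algorithm, and Section 4 proves the lower bounds.

## 2 DISTRIBUTION-FREE QUANTILE TRACKING

### 2.1 Setting

Let $F$ be the CDF of any distribution on $[0,1]$, and let $Q(\alpha)=\inf\{y:F(y)\ge\alpha\}$. Fix $\varepsilon\in(0,1/2]$ and integers $n\ge1$, $M\ge2$. We run (1) at the levels $j/M$, $1\le j<M$, from arbitrary initial values in $[-1,2]$. The trackers never leave this interval. Until Section 2.4, the $Y_k$ are independent and identically distributed (i.i.d.) with CDF $F$. Put

$$\bar q^{\,\alpha}=\frac1n\sum_{k=n}^{2n-1}q_k^\alpha,\qquad \langle f\rangle=\frac1M\sum_{j=1}^{M-1}f(j/M),\qquad \kappa=\varepsilon+\frac1{n\varepsilon}+\frac1M .$$

On this grid, the estimator of Jiang, Heidergott, and Peng (2025) is $\langle q_k\rangle+1/(2M)$.

Let $\mathcal W$ be the set of weights with $\sup|w|+\mathrm{TV}(w)\le1$, where TV is total variation. It contains $w=1$, which gives the mean, and multiples of the weights of conditional value-at-risk. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Except in Corollary 2, the constants $c,C,C_i$ and those in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute.

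Let $v=v(\alpha)=\alpha(1-\alpha)$, and define

$$\Psi_\alpha(y)=\int_{Q(\alpha)}^y(F(t)-\alpha)\,dt,\qquad W_\varepsilon(\alpha)=\text{length of }\{y\in\mathbb R:\Psi_\alpha(y)\le\varepsilon v\}.$$

Let $\mu_\varepsilon(\alpha)$ be the mean of the density on $\mathbb R$ proportional to $\exp(-2\Psi_\alpha(y)/(\varepsilon v))$. The leading bias term will be the Stieltjes integral

$$B_\varepsilon(w)=-\frac\varepsilon2\int_{(0,1)}\log W_\varepsilon\;d(wv).\tag{2}$$

For $w\in\mathcal W$, the measure $d(wv)$ has total mass zero and total variation at most one. Lemma 1 below gives $\varepsilon\le W_\varepsilon\le1+\varepsilon$, so $|B_\varepsilon(w)|\lesssim\varepsilon\log(1/\varepsilon)$.

We will use the fact that *a tracker is nondecreasing in the data*. Indeed, drive two copies from the same initial value with data $Y_k\le Y_k'$. Their difference $q_k'-q_k$ is a multiple of $\varepsilon$, changes by at most $\varepsilon$ per step, and cannot decrease from zero.

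### 2.2 Tracking a Single Level

Fix $\alpha\in(0,1)$ and measure length in units of $\varepsilon$:

$$L=\frac1\varepsilon,\quad x_k=Lq_k^\alpha,\quad x^*=LQ(\alpha),\quad g(x)=F(\varepsilon x)-\alpha,\quad U(x)=\int_{x^*}^xg.$$

The function $U$ is convex and has minimum zero at $x^*$. The interval $I=\{U\le v\}=[z_-,z_+]$ has length $\ell=LW_\varepsilon(\alpha)$ and midpoint $z$. Set

$$D(x)=|x-z_-|+|x-z_+|,\qquad \hat g=\max(-v,\min(g,v)),\qquad \hat U(x)=\int_{x^*}^x\hat g .$$

Let $p$ and $\hat p$ be the densities proportional to $e^{-2U/v}$ and $e^{-2\hat U/v}$, with means $m=L\mu_\varepsilon(\alpha)$ and $\hat m$. For $0<\delta<\min(\alpha,1-\alpha)$, let $r_\delta=L(Q(\alpha+\delta)-Q(\alpha-\delta))$.

**Lemma 1** The following statements hold.

(a) We have $1\le\ell\le L+1$ and $\ell\le r_\delta+2v/\delta$. Moreover, $g\ge v/\ell$ on $[z_+,\infty)$ and $g\le-v/\ell$ on $(-\infty,z_-]$.

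(b) For all $x$, $|g(x)|D(x)\le2g(x)(x-z)+4v$.

(c) The normalizing constants of $p$ and $\hat p$ lie in $[e^{-2}\ell,2\ell]$. Their means are within $C\ell$ of $x^*$, and their variances are $\asymp\ell^2$.

(d) If two choices of $(F,\alpha)$ satisfy $\sup|g_1-g_2|\le\eta$, then $\ell_1\le\ell_2\big(1+2(v_1+\eta\ell_1)/v_2\big)$.

*Proof.* (a) Since $-\alpha\le g\le1-\alpha$, we have $z_+-x^*\ge\alpha$ and $x^*-z_-\ge1-\alpha$. Since $g$ takes these extreme values outside $[0,L]$, we have $I\subset[\alpha-1,L+\alpha]$. Outside $[LQ(\alpha-\delta),LQ(\alpha+\delta)]$ we have $|g|\ge\delta$, which gives the second bound on $\ell$. The slope bounds follow from convexity.

(b) Convexity gives $g(x)(x-z_\pm)\ge U(x)-U(z_\pm)\ge-v$. Hence $|g(x)||x-z_\pm|\le g(x)(x-z_\pm)+2v$. Add the two inequalities.

(c) Both unnormalized densities lie in $[e^{-2},1]$ on $I$. By (a) and $v/\ell\le v$, both are at most $\exp(-2\,\mathrm{dist}(x,I)/\ell)$ elsewhere. This gives the claims on the constants and the means, and the upper bound on the variances. The lower bound holds because $p,\hat p\le e^2/\ell$.

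(d) On $I_1$, the function $U_2$ oscillates by at most $v_1+\eta\ell_1$. The set $I_1\setminus I_2$ consists of at most two intervals. On each of them $U_2$ is monotone, with absolute slope at least $v_2/\ell_2$. □

Note that $D(x)\ge\max(\ell,|x-x^*|)$, that $D$ does not decrease as $x$ moves away from $x^*$, and that $D(x+s)\le3D(x)$ for $|s|\le1$.

Let $\mathcal Lu(x)=\mathbb E[u(x_{k+1})-u(x_k)\mid x_k=x]$. Let $K$ be the tent function supported on $[\alpha-1,\alpha]$ with peak $K(0)=v$, so that $\int K=v/2$. For a function $f$ and a signed measure $\nu$, write

$$\bar f(x)=\int_{\alpha-1}^{\alpha}f(x+s)\,ds,\qquad \mathcal K[\nu](x)=\int K(y-x)\,\nu(dy).$$

Suppose that $u'=f$, where $f$ is right-continuous and locally of bounded variation. The chain moves by $\alpha-1$ with probability $\alpha+g(x)$, and by $\alpha$ otherwise. Thus

$$\mathcal Lu(x)=(1-\alpha)\int_0^\alpha f(x+s)\,ds-\alpha\int_{\alpha-1}^0f(x+s)\,ds-g(x)\bar f(x)=\mathcal K[df](x)-g(x)\bar f(x),\tag{3}$$

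by integration by parts. We also have

$$2\int K(s)\,|f(x+s)-f(x)|\,ds\le\mathcal K[\,|df|\,](x).\tag{4}$$

This follows from Fubini's theorem, because $\int_t^\alpha K\le K(t)/2$ for $t\in(0,\alpha]$ and $\int_{\alpha-1}^tK\le K(t)/2$ for $t\in[\alpha-1,0]$.

The next lemma is the main step. It gives an approximate solution of the Poisson equation for the tracker. The residual can be large near jumps of $F$, but it is dominated by a constant plus a term that telescopes.

**Lemma 2** There are locally Lipschitz functions $u$ and $R$, vanishing at $x^*$ and satisfying $|u'|+|R'|\lesssim\ell D/v$, such that

$$|\mathcal Lu(x)+x-m|\le C+\mathcal LR(x)\qquad\text{for all }x.$$

*Proof.* *Step 1: the test function.* Let $u(x)=\int_{x^*}^xh$, where

$$h(x)=\frac2{v\hat p(x)}\int_x^\infty(y-\hat m)\hat p(y)\,dy=\frac2{v\hat p(x)}\int_{-\infty}^x(\hat m-y)\hat p(y)\,dy\ \ge0 .$$

Put $\psi=\hat gh$. The right derivative of $h$ satisfies

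$$\tfrac v2h'(x)=\psi(x)-(x-\hat m).\tag{5}$$

Let $\lambda=\min(\ell,v/|\hat g(x)|)$. For $x\ge x^*$ and $t\ge0$, monotonicity of $\hat g$ and Lemma 1(a) give

$$\hat p(x+t)/\hat p(x)\le\min\big(e^{-2\hat g(x)t/v},\,e^{2-2t/\ell}\big)\le e^{2-2t/\lambda}.$$

Since $|x-\hat m|\lesssim D(x)$ and $\lambda\le D(x)$, the first formula for $h$ gives $h\lesssim\lambda D/v$. For $x<x^*$, the second formula gives the same bound. Together with (5), this yields

$$h\lesssim\ell D/v,\qquad|\psi|\lesssim D,\qquad|h'|\lesssim D/v.\tag{6}$$

*Step 2: the residual.* Write $e(x)=\mathcal Lu(x)+x-\hat m$ and $\Gamma=|g|D/v$. By (3) and (5),

$$e(x)=\frac2v\int K(s)\big(\psi(x+s)-\psi(x)-s\big)\,ds-g(\bar h-h)(x)-(g-\hat g)h(x).$$

The second term is $O(\Gamma)$ by (6). The third is nonzero only where $|\hat g|=v$. There $h\lesssim D/v$, so this term is also $O(\Gamma)$. Hence (4) gives

$$|e|\le1+C\Gamma+v^{-1}\mathcal K[\,|d\psi|\,].$$

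Now $d\psi=h\,d\hat g+\hat gh'\,dy$ and $h\,d\hat g\ge0$, so $|d\psi|\le d\psi+2|\hat gh'|\,dy$. Put $\chi=\hat gD$. Since $\hat gD'\ge0$, we have $d\chi\ge D\,d\hat g\ge0$. Using (6), and then (4) for $\hat g$, we obtain

$$\frac1v\mathcal K[\,|\hat gh'|\,dy]\lesssim\frac D{v^2}\int K(s)|\hat g(\cdot+s)|\,ds\le\frac D{2v^2}\big(v|\hat g|+\mathcal K[d\hat g]\big)\lesssim\Gamma+\frac{\mathcal K[d\chi]}{v^2}.$$

Therefore $|e|\le1+C_1\Gamma+\mathcal K[df_1]$, where $f_1=\psi/v+C_1\chi/v^2$ satisfies $|f_1|\lesssim D/v$. Let $u_1$ be a primitive of $f_1$. By (3), $\mathcal K[df_1]=\mathcal Lu_1+O(\Gamma)$, so

$$|e|\le1+C_2\Gamma+\mathcal Lu_1 .$$

For $u_0(x)=(x-z-\alpha+\frac12)^2$, formula (3) gives $\mathcal Lu_0(x)=v-2g(x)(x-z)$. Lemma 1(b) then yields $\Gamma\le5-\mathcal Lu_0/v$. Take $R=u_1-C_2u_0/v$, shifted to vanish at $x^*$. Then $|e|\le1+5C_2+\mathcal LR$ and $|R'|\lesssim D/v$.

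*Step 3: replacing $\hat m$ by $m$.* Integration by parts gives $\int(\frac v2h'-gh)p=0$ and $\int g(x)(x-z)p(x)\,dx=v/2$. By (5) and Lemma 1(b),

$$|m-\hat m|=\Big|\int(\hat g-g)hp\Big|\lesssim\int\Gamma p\le5 .\qquad\square$$

**Lemma 3** Let $\delta=8\kappa$ and $\delta<\alpha<1-\delta$. Then $\|D(x_k)\|_4\lesssim\ell+r_\delta$ for all $k\ge n$.

*Proof.* Let $\delta'=\max(\delta,v/\ell)$ and $a=1+\max(z_+,LQ(\alpha+\delta))$, so that $g\ge\delta'$ on $[a-1,\infty)$. With $b=1/(2\ell)$, put $E(x)=e^{b(x-a)_+}$ and $V(x)=E(x)-1-b(x-a)_+$. We have $vb\le\delta'/2$ and $\bar E\ge e^{-b}E\ge V/2$. For $x\ge a-1$, formula (3) therefore gives

$$\mathcal LV\le vb^2\bar E-\delta'b(\bar E-1)\le\delta'b(1-V/4).$$

The final bound also holds for $x<a-1$, where $V=\mathcal LV=0$. Since $V(x_0)\le e^{2Lb}$ and $\delta'n\ge8L$,

$$\mathbb EV(x_k)\le4+e^{-\delta'bk/4}e^{2Lb}\le5\qquad(k\ge n).$$

Thus $\|(x_k-a)_+\|_4\lesssim\ell$, while $a-x^*\le1+\ell+r_\delta$. The lower tail is symmetric. □

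### 2.3 Integration over the Levels

We now let $\alpha$ vary. In this subsection primes denote derivatives in $\alpha$.

**Lemma 4** We have $|m'|\lesssim\ell^2/v$ and $\int_\varepsilon^{1-\varepsilon}(\ell^2/v)\,d\alpha\lesssim L$. Moreover, for $w\in\mathcal W$,

$$\int_0^1w\mu_\varepsilon\,d\alpha=\rho_w(F)+B_\varepsilon(w)+O(\varepsilon).\tag{7}$$

*Proof.* Let $\Phi(x)=\int_0^xF(\varepsilon t)\,dt$ and $\Phi^*(\alpha)=\max_x(\alpha x-\Phi(x))$. Then $U=\Phi(x)-\alpha x+\Phi^*(\alpha)$, and $\Phi^*$ is Lipschitz with derivative $x^*$ almost everywhere. The density $p$ is proportional to $\exp(2(\alpha x-\Phi(x))/v)$. It has exponential tails, locally uniformly in $\alpha$, so we may differentiate under the integral:

$$m'=\frac2v\mathrm{Var}_p(x)+\frac{v'}v\mathrm{Cov}_p(x,2U/v).$$

Since $t^2e^{-t}\lesssim e^{-t/2}$ for $t\ge0$ and $\int e^{-U/v}\le3\ell$, we have $\mathbb E_p(2U/v)^2\lesssim1$. By Lemma 1(c), the variance is $\asymp\ell^2$ and the covariance is $O(\ell)$. Hence $|m'|\lesssim\ell^2/v$ and $\ell^2/v\le C_3m'+C_4/v$. Integrate over $[\varepsilon,1-\varepsilon]$, using $|m|\lesssim L$ and $\int_\varepsilon^{1-\varepsilon}d\alpha/v\le2\log L$. This proves the second claim.

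Let $S(\alpha)=\log\int e^{-2U/v}dx$. This function is locally absolutely continuous, and $S'=\frac2v(m-x^*)+\frac{v'}v\mathbb E_p(2U/v)$ almost everywhere. In the original units,

$$\mu_\varepsilon-Q=\tfrac12\varepsilon vS'+O(\varepsilon).\tag{8}$$

By Lemma 1(c), $S=\log W_\varepsilon+\log L+O(1)$. In particular, $S$ is bounded in $\alpha$. Multiply (8) by $w$ and integrate by parts. The boundary terms vanish with $v$, and the constant $\log L$ integrates to zero against $d(wv)$. This proves (7). □

**Theorem 1** Let the $Y_k$ be i.i.d. with any distribution on $[0,1]$. For all $\varepsilon\in(0,1/2]$, $n\ge1$, $M\ge2$ and all initial values in $[-1,2]$,

$$\big\|\langle|\bar q-\mu_\varepsilon|\rangle\big\|_2\lesssim\kappa,\qquad\Big\|\sup_{w\in\mathcal W}\big|\langle w\bar q\rangle-\rho_w(F)-B_\varepsilon(w)\big|\Big\|_2\lesssim\kappa.\tag{9}$$

*Proof.* Let $\delta=8\kappa$ and $r=r_\delta$. Call a grid level *extreme* if it lies outside $(\delta,1-\delta)$. Call any other grid level *flat* if $r\ge\ell/2$, and *regular* if $r<\ell/2$. We bound $\|\bar q^{\,\alpha}-\mu_\varepsilon(\alpha)\|_2$ in each class and then use Minkowski's inequality.

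At extreme levels the error is $O(1)$, and these levels have total weight at most $2\delta$.

At flat levels the error is $O(\varepsilon r)$, by Lemmas 1(c) and 3. Each point of $(0,1)$ lies in at most $2\delta M+1$ of the intervals $[j/M-\delta,j/M+\delta]$. As $Q$ has variation at most one,

$$\langle\varepsilon r\,\mathbf 1_{\text{not extreme}}\rangle\le2\delta+1/M\lesssim\kappa.\tag{10}$$

At a regular level, $\|D(x_k)\|_4\lesssim\ell$ for $k\ge n$. Let $\phi$ be either of the functions $u,R$ of Lemma 2, so that $|\phi|\lesssim\ell D^2/v$. The sum $\sum_{k=n}^{2n-1}\mathcal L\phi(x_k)$ equals $\phi(x_{2n})-\phi(x_n)$ minus a sum of martingale differences bounded by $C\ell D(x_k)/v$. Therefore

$$\Big\|\frac1n\sum_{k=n}^{2n-1}\mathcal L\phi(x_k)\Big\|_2\lesssim\frac{\ell^2}v\Big(\frac\ell n+\frac1{\sqrt n}\Big)\lesssim\kappa\frac{\ell^2}v,$$

where we used $\ell\le2L$ and $n^{-1/2}\le\kappa$. Averaging the inequality of Lemma 2 along the path gives

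$$\|\bar q^{\,\alpha}-\mu_\varepsilon(\alpha)\|_2\lesssim\varepsilon+\kappa\varepsilon\ell^2/v.$$

It remains to sum over the regular levels. There Lemma 1(a) gives $\ell\le4v/\delta$. If $|\beta-\alpha|\le1/(2M)$, it follows that $|\beta-\alpha|\le v/(4\ell)$. Hence $v(\beta)/v(\alpha)\in[3/4,5/4]$, and $\ell(\alpha)\le5\ell(\beta)$ by Lemma 1(d). These cells have disjoint interiors and lie in $[\varepsilon,1-\varepsilon]$. By Lemma 4,

$$\langle(\ell^2/v)\mathbf 1_{\text{regular}}\rangle\lesssim\int_\varepsilon^{1-\varepsilon}\frac{\ell^2}v\,d\alpha\lesssim L.\tag{11}$$

This proves the first bound in (9).

The function $\mu_\varepsilon$ is bounded by an absolute constant, and by Lemma 4 it has variation $O(1)$ on $[\varepsilon,1-\varepsilon]$. Thus $|\langle w\mu_\varepsilon\rangle-\int_0^1w\mu_\varepsilon|\lesssim\varepsilon+1/M$ for all $w\in\mathcal W$. The second bound now follows from the first and (7). □

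### 2.4 Dependent Observations

In a running system, the law of the next observation depends on the past, through the state and through the control parameter. The following assumption allows both.

**Assumption 1** There is a filtration $\{\mathcal F_k\}$ such that the initial values are $\mathcal F_0$-measurable and $Y_k\in[0,1]$ is $\mathcal F_{k+1}$-measurable. For a deterministic CDF $F$ supported on $[0,1]$ and a constant $\eta\ge0$, the conditional CDF $F_k$ of $Y_k$ given $\mathcal F_k$ satisfies $\sup_y|F_k(y)-F(y)|\le\eta$ almost surely for every $k$.

**Theorem 2** Under Assumption 1, both bounds in (9) hold with $\kappa+\eta$ in place of $\kappa$.

*Proof.* Apply the randomized probability integral transform to each $Y_k$. On an enlarged space, this gives $Y_k=F_k^{-1}(\xi_k)$ with $\xi_k$ i.i.d. uniform and independent of the initial values. Let $F^+$ and $F^-$ be the CDFs supported on $[0,1]$ that equal $\min(F+\eta,1)$ and $\max(F-\eta,0)$ on $[0,1)$.

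From the same initial values, run trackers $q^+$, $q^\circ$ and $q^-$ on the i.i.d. data $(F^+)^{-1}(\xi_k)$, $Q(\xi_k)$ and $(F^-)^{-1}(\xi_k)$. By monotonicity in the data, both $q$ and $q^\circ$ lie between $q^+$ and $q^-$. The means of $F^+$ and $F^-$ differ by at most $2\eta$. Theorem 1 with $w=1$ therefore gives

$$\big\|\langle|\bar q-\bar q^\circ|\rangle\big\|_2\le\big\|\langle\bar q^-\rangle-\langle\bar q^+\rangle\big\|_2\le2\eta+|B^-_\varepsilon(1)-B^+_\varepsilon(1)|+C\kappa,$$

where the superscripts refer to $F^\pm$. By Lemma 1(a) and (d),

$$|\log(W^+_\varepsilon/W^-_\varepsilon)|\le\log(3+6\eta L/v)\le6\eta L+\log(1/v).$$

Substituting in (2) gives $|B^-_\varepsilon(1)-B^+_\varepsilon(1)|\lesssim\eta+\varepsilon$. Finally, apply Theorem 1 to $q^\circ$. □

## 3 ESTIMATION AND OPTIMIZATION ALGORITHMS

### 3.1 Refinement with Extrapolation

The bias (2) depends on the fine structure of $F$. However, convexity of $\Psi_\alpha$ gives $W_\varepsilon\le W_{2\varepsilon}\le2W_\varepsilon$ for every $F$. Consequently, for $w\in\mathcal W$ and $\varepsilon\le1/4$,

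$$|2B_\varepsilon(w)-B_{2\varepsilon}(w)|=\varepsilon\Big|\int_{(0,1)}\log\frac{W_{2\varepsilon}}{W_\varepsilon}\,d(wv)\Big|\le\varepsilon.\tag{12}$$

This suggests halving the gain whenever the grid is refined, and combining consecutive epochs. Line 5 of Algorithm 1 is the refinement operation of Jiang, Heidergott, and Peng (2025), applied once to each cell.

**Algorithm 1** Extrapolated Quantile Integration

1. **Input:** One tracker of level $1/2$, with initial value in $[0,1]$.
2. **For** $s=1,2,\dots$ perform lines 3–5.
3. Update the trackers of levels $j2^{-s}$ by (1), with $\varepsilon=2^{-s}$, on the next $2\cdot4^s$ observations.
4. Average each tracker over the second half of the epoch, and let $A_s(w)=\langle w\bar q\rangle$. If $s\ge2$, **output** $\hat\rho_s(w)=2A_s(w)-A_{s-1}(w)$.
5. Insert a tracker at the midpoint of each cell. Initialize it by linear interpolation, using the values $0$ and $1$ at the levels $0$ and $1$.

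**Theorem 3** Let $s\ge2$. If Assumption 1 holds during epochs $s-1$ and $s$, with the same $F$ and $\eta$, then

$$\Big\|\sup_{w\in\mathcal W}|\hat\rho_s(w)-\rho_w(F)|\Big\|_2\lesssim2^{-s}+\eta.$$

In particular, let the data be i.i.d. with any distribution on $[0,1]$. After any $k\ge40$ observations, the algorithm holds $M(k)\asymp\sqrt k$ trackers, and its latest output $\hat\rho$ satisfies

$$\mathbb E\sup_{w\in\mathcal W}|\hat\rho(w)-\rho_w(F)|^2\le C/k.$$

*Proof.* Interpolation keeps the trackers in $[-1,2]$. In epoch $s$ we have $n=4^s$ and $M=2^s$, so $\kappa=3\cdot2^{-s}$. Apply Theorem 2 to the two epochs and use (12). If $s$ is the last epoch completed after $k\ge40$ observations, then $s\ge2$ and $2\cdot4^s\le k<11\cdot4^s$. □

No estimator has a smaller worst-case order. Indeed, Bernoulli laws with means $1/2\pm ck^{-1/2}$ cannot be reliably distinguished from $k$ observations.

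### 3.2 Steady-State and Black-Box Applications

**Corollary 1** Let the output be a $[0,1]$-valued function of a Markov chain, with stationary CDF $F$. Suppose that, from every state and for every $j\ge1$, the law of the chain after $j\tau$ steps is within $2^{-j}$ of stationarity in total variation. In epoch $s$, feed every $(s\tau)$-th output to Algorithm 1. After $N$ transitions, once two epochs are complete, the latest output satisfies

$$\mathbb E\sup_{w\in\mathcal W}|\hat\rho(w)-\rho_w(F)|^2\lesssim\tau\log N/N.$$

*Proof.* Let $s$ be the last completed epoch. Theorem 3 applies with $\eta=2^{1-s}$. Moreover, $N\lesssim\tau s4^s$ and $s\lesssim\log N$. □

A standard finite-difference argument turns Theorem 3 into an optimization result. Only the objective has to be smooth.

**Corollary 2** Suppose that an observation taken at parameter $\theta$ has, given the past, a CDF $F_\theta$ supported on $[0,1]$. Let $w\in\mathcal W$ and $J(\theta)=\rho_w(F_\theta)$. Assume that $0<\lambda\le J''\le\Lambda$ on a compact interval $\Theta$, with $\lambda,\Lambda$ known. Assume also that the system can be run within distance one of $\Theta$, and that $J'''$ is bounded there. Then projected gradient descent based on extrapolated trackers achieves $\|\theta-\theta^*\|_2=O(N^{-1/3})$ after $N$ observations, where $\theta^*$ minimizes $J$ on $\Theta$. The constant depends only on $\lambda$, $\Lambda$, $\Theta$ and the bound on $J'''$.

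*Proof.* At stage $s\ge2$, take $\lceil\Lambda/\lambda\rceil$ projected gradient steps of size $1/\Lambda$. For each step, run lines 3–5 for epochs $s-1$ and $s$ at each of $\theta\pm\Delta$, with $\Delta=2^{-s/3}$ and any initial values in $[-1,2]$. By Theorem 1 and (12), the central difference estimates $J'(\theta)$ with $L^2$ error $O(2^{-s}/\Delta+\Delta^2)=O(2^{-2s/3})$.

An exact step contracts the distance to $\theta^*$ by the factor $1-\lambda/\Lambda$. Hence the $L^2$ error after stage $s$ satisfies $d_s\le e^{-1}d_{s-1}+O(2^{-2s/3})$. Since $e^{-1}<2^{-2/3}$ and $N\asymp4^s$, the claim follows. □

This is the classical rate for means under the same smoothness (Polyak and Tsybakov 1990).

## 4 WORST-CASE EXAMPLES

We now show that neither averaging nor extrapolation can be dropped. We also show that the accuracy of the integral comes from cancellation across levels.

**Theorem 4** There is an absolute $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $n,M\ge1/\varepsilon$, and let the data be i.i.d. With suprema over all distributions on $[0,1]$ and all initial values in $[-1,2]$,

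$$\sup\big\|\langle q_{2n}\rangle-\mathbb EY\big\|_2\asymp\sqrt\varepsilon+\frac1{n\varepsilon},\tag{13}$$

$$\sup\big\|\langle\bar q\rangle-\mathbb EY\big\|_2\asymp\varepsilon\log\frac1\varepsilon+\frac1{n\varepsilon},\tag{14}$$

$$\sup\big\|\langle|\bar q-Q|\rangle\big\|_2\asymp\sqrt\varepsilon+\frac1{n\varepsilon}.\tag{15}$$

*Proof.* *Upper bounds.* Theorem 1 gives the upper bound in (14). At nonextreme levels, Lemma 3 gives $\|q_k^\alpha-Q(\alpha)\|_2\lesssim\varepsilon(\ell+r)$ for $k\ge n$. By (10), (11) and the Cauchy–Schwarz inequality,

$$\big\|\langle|q_k-Q|\rangle\big\|_2\lesssim\sqrt\varepsilon+\kappa\qquad(k\ge n).\tag{16}$$

Since $|\langle Q\rangle-\mathbb EY|\lesssim1/M$, this proves the upper bounds in (13) and (15). Four examples give the lower bounds.

*A gap: the term $1/(n\varepsilon)$.* We may assume $n\varepsilon^2\le1/64$, since otherwise this term is $O(\varepsilon)$. Let $Y\in\{0,1\}$ with $\mathbb P(Y=0)=\beta$, where $\beta$ is a grid level nearest to $1/2$. Let $a=1/(32n\varepsilon)$. Compare two runs on the same data. At the levels with $|\alpha-\beta|\le a$, whose total weight is at least $a$, they start at $1/4$ and $3/4$. At all other levels they start together.

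By Kolmogorov's inequality, with probability at least $1/2$, the sums $\varepsilon\sum_{j<k}(\beta-\mathbf 1\{Y_j=0\})$, $k\le2n$, all lie in $[-1/8,1/8]$. The drift adds at most $2n\varepsilon a=1/16$. On this event the selected trackers remain in $(0,1)$, so the two runs stay exactly $1/2$ apart at these levels. In each of (13)–(15), one of the runs therefore has error $\gtrsim a$.

For the next two examples we need a reduction. The time average with horizon $Nn$ is the mean of $N$ block averages of length $n$, each preceded by at least $n$ steps. By the Markov property and convexity, the suprema in (14) and (15) are at least the corresponding $L^1$ errors with horizon $Nn$. Letting $N\to\infty$ in Theorem 1, we see that they are at least

$$|B_\varepsilon(1)|-C\varepsilon\qquad\text{and}\qquad\langle|\mu_\varepsilon-Q|\rangle-C\varepsilon,\tag{17}$$

respectively, for every $F$.

*An atom at zero: the logarithm in (14).* Let $F(y)=(1+y)/2$ on $[0,1]$. Like a waiting time, this law has an atom next to a density. For $\alpha<1/2$, we have $\varepsilon\le W_\varepsilon\le\varepsilon+\varepsilon v/(1/2-\alpha)$. For $\alpha>1/2$, we have $\Psi_\alpha(y)=(y-Q(\alpha))^2/4$ on $[0,1]$, so $\sqrt{\varepsilon v}\le W_\varepsilon\le4\sqrt{\varepsilon v}+\varepsilon$.

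Thus $\log W_\varepsilon$ equals $\log\varepsilon$ on the first half of the levels and $\frac12\log\varepsilon$ on the second, up to an error bounded in $L^1(d\alpha)$. The measure $dv$ gives these halves the masses $1/4$ and $-1/4$. Hence

$$B_\varepsilon(1)=\frac\varepsilon{16}\log\frac1\varepsilon+O(\varepsilon),$$

and (17) applies.

*A lattice: the term $\sqrt\varepsilon$ in (15).* Let $Y$ be uniform on $\{1/H,2/H,\dots,1\}$, with $H=\lceil\varepsilon^{-1/2}\rceil$. On $[1/4,3/4]$, Lemma 1(a) with $\delta=1/H$ gives $\ell\lesssim\sqrt L$. Hence $|\mu_\varepsilon'|\lesssim1$ there, by Lemma 4.

On the other hand, $Q$ jumps by $1/H$ at every level $j/H$. Next to each such level in $[1/3,2/3]$, there is therefore an interval of length $c/H$ on which $|\mu_\varepsilon-Q|\ge1/(4H)$. For small $\varepsilon$, each of these intervals contains $\gtrsim M/H$ grid levels. Thus $\langle|\mu_\varepsilon-Q|\rangle\gtrsim\sqrt\varepsilon$, and (17) applies.

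*The uniform law: the term $\sqrt\varepsilon$ in (13).* By the first example, we may assume that $n\varepsilon$ exceeds a large absolute constant. Let $Y$ be uniform on $[0,1]$ and put $Z_j=\mathbf 1\{Y_j>1/2\}-1/2$. Direct computation gives

$$\mathrm{Cov}(q^\alpha_{j+1},Z_j)=\tfrac\varepsilon2\,\mathbb E\min\big(F(q^\alpha_j),1-F(q^\alpha_j)\big).$$

For $j\ge n$, the grid average of this quantity is at least $\varepsilon/20$, by (16).

For $k>j$, the tracker $q_k^\alpha$ is nondecreasing in $Y_j$, and so is $q_k^\alpha-F(q_k^\alpha)$. Conditioning on the other observations shows that the latter has nonnegative covariance with $Z_j$. Consequently,

$$\mathrm{Cov}(q^\alpha_{k+1},Z_j)=\mathrm{Cov}\big(q^\alpha_k-\varepsilon F(q^\alpha_k),Z_j\big)\ge(1-\varepsilon)\,\mathrm{Cov}(q^\alpha_k,Z_j).$$

The variables $2Z_j$ are orthonormal, so Bessel's inequality gives

$$\mathrm{Var}\langle q_{2n}\rangle\gtrsim\varepsilon^2\sum_{i=0}^{n-1}(1-\varepsilon)^{2i}\gtrsim\varepsilon.\qquad\square$$

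Minimizing (13) and (14) over $\varepsilon$ gives the first two rows of Table 1. The third row follows from Theorem 1, (12) and the Bernoulli lower bound. By (15), no argument that bounds the averaged constant-gain trackers one level at a time can improve on $n^{-1/3}$.

## 5 CONCLUSIONS

For every bounded distribution, the errors of time-averaged quantile trackers cancel across levels and leave the explicit bias (2). One extrapolation step reduces this bias to $O(\varepsilon)$. A single run with a growing number of trackers therefore attains the Monte Carlo rate for the mean and for all distortion risk measures with weights of bounded variation.

The results have several limits. Value-at-risk is not covered, and Theorem 4 concerns constant gains only. The steady-state result requires uniform ergodicity and thinning, which costs a logarithmic factor. The optimization result holds the parameter fixed during each estimate, so it does not establish convergence of the original single time-scale recursion. Whether the cancellation persists for unthinned Markov data is left open.
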